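# A Short Proof of the Fourier Sample Complexity Bound for the Order of a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach*. For a $K$-component mixture with separation distance $\Delta$ and minimal weight $w_{\min}$, the theorem says that a sample size of order $w_{\min}^{-2}\Delta^{-(4K-4)}$ suffices for band-limited Fourier measurements to determine the model order. The original proof imports a multi-dimensional super-resolution theorem. We replace that theorem by the pigeonhole principle and one test function, a product of sines. We also prove the uniform noise bound that the argument needs, which the original establishes only at a single frequency. The only non-elementary result we quote is McDiarmid's inequality. The same proof gives the exponent $4K-2$ for locating the means.

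## 1 Introduction

### 1.1 Background

Most methods for fitting a Gaussian mixture model (GMM) must be told the number of components, called the model order. When the components share a known covariance matrix, one can divide the Gaussian factor out of the empirical characteristic function. What remains is a noisy sum of exponentials with one term per component, so finding the order becomes a super-resolution problem. The paper named in the abstract, cited below as [LGMM], bounds the sample size for this task in its Theorem 1.

The proof in [LGMM] combines Hoeffding's inequality with Theorem 2.3 of Liu & Zhang (2021a), which contains the main difficulty. That theorem is proved by induction on the dimension. Each step uses a geometric lemma to find a projection that keeps the atoms apart. The base case is the one-dimensional theorem of Liu & Zhang (2021b), which rests on approximation estimates for Vandermonde vectors. Huang, Li & Liu (2026) avoid projections for measurements on a cube. They use a multilevel Hankel matrix, a lower bound on the smallest singular value of a multivariate Vandermonde matrix, and Weyl's inequality.

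Spectral estimators of the order are analyzed by Liu & Zhang (2024; 2026) and by Gassiat & Naulet (2026). The last work obtains minimax rates, with better dependence on the order and the dimension than we seek here. It uses a Toeplitz operator with Gaussian frequencies rather than a fixed band, and its spectral bound comes from a multi-stage construction of interpolating polynomials.

### 1.2 Problem Setting and Main Contributions

Let $K\ge2$, and let $x_1,\dots,x_n\in\mathbb R^D$ be independent samples from

$$\sum_{i=1}^K w_i\,\mathcal N(\mu_i,\Sigma),\qquad w_i>0,\quad \sum_{i=1}^K w_i=1, \tag{1}$$

where the means are distinct and $\Sigma$ is known. Write

$$\nu=\sum_{i=1}^K w_i\delta_{\mu_i},\qquad \Delta=\min_{i\ne j}\|\mu_i-\mu_j\|,\qquad w_{\min}=\min_i w_i,\qquad \lambda=\sigma_{\max}(\Sigma).$$

**Contributions:** We prove Theorem 1 of [LGMM] under its original hypotheses, with an explicit constant. A measure $\hat\nu$ with fewer than $K$ atoms misses the open ball of radius $\Delta/2$ around some mean. We integrate $\nu-\hat\nu$ against a product of sines that vanishes at every atom except that mean. This shows at once that the two Fourier transforms differ by at least a constant times $w_{\min}\Delta^{2K-2}$. The argument needs no projection, induction, Vandermonde estimate or singular value bound. The noise is controlled at all frequencies simultaneously by the inequality $|\mathcal Fu|\le\|u\|_{L^1}$.

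The ingredients have precedents.

- Annihilating the nodes of an exponential sum goes back to Prony (1795). In one dimension, Wu & Yang (2020) test the difference of two atomic measures against polynomials, and Liu & Ammari (2022) derive resolution limits by eliminating nodes from such a difference.
- Trigonometric interpolants with one factor per node are used to bound singular values by Li & Liao (2021), and in several variables by Kunis & Nagel (2020) and Li (2024). Our test function is a bare form of these. Its algebraic analogue, a product of affine factors directed at the nodes, appears in Gassiat & Naulet (2026).
- Bounding the $L^1$ error of a kernel density estimate through its variance and bounded differences is standard; see Devroye (1991).

What we add is the observation that one such product, applied directly to $\nu-\hat\nu$, does all the deterministic work in every dimension.

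### 1.3 Paper Organization and Notations

Section 2 states the two estimates and the theorem, and Section 3 discusses their scope. Appendices A and B contain the whole proof. Appendix C justifies a side remark.

We write $\iota=\sqrt{-1}$ and $\|\cdot\|$ for the Euclidean norm. The density of $\mathcal N(0,S)$ is $g(x;S)$. The Fourier transform of a measure is $\mathcal F\gamma(t)=\int e^{\iota\langle x,t\rangle}\,d\gamma(x)$, and likewise for an integrable function. A cutoff frequency $f>0$ is fixed, and

$$\|G\|_\infty=\sup_{\|t\|\le f}|G(t)|,\qquad B=\Big\{x\in\mathbb R^D:\|x\|\le \frac{(K-1)\pi}{2f}\Big\}.$$

## 2 Model Order Estimation via a Product of Sines

### 2.1 Fourier Measurements

The characteristic function of (1) and its empirical version are

$$\phi(t)=e^{-t^{\mathrm T}\Sigma t/2}\,\mathcal F\nu(t),\qquad \psi_n(t)=\frac1n\sum_{j=1}^n e^{\iota\langle x_j,t\rangle}.$$

The Fourier measurement $y_n$ and its noise $\epsilon_n$ are defined by

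$$y_n(t)=e^{t^{\mathrm T}\Sigma t/2}\,\psi_n(t)=\mathcal F\nu(t)+\epsilon_n(t). \tag{2}$$

Equations (8) and (10) of [LGMM] omit the factor $1/2$ in the exponent. We restore it, as do Liu & Zhang (2026), since otherwise $\epsilon_n$ would not tend to zero.

Proposition 1 of [LGMM] bounds $\epsilon_n(t)$ for one fixed $t$, but the proof of its theorem uses the bound on the whole ball $\|t\|\le f$. The following proposition supplies the uniform statement.

**Proposition 1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\epsilon_n\|_\infty^2<(K+2)\,e^{D}\log\Big(\frac4\delta\Big)\frac{e^{2f^2\lambda}}{n}.$$

### 2.2 Sampling Complexity

We use the definitions of Liu & Zhang (2021a) and [LGMM], with the dependence on the noise level $\sigma$ made explicit. We allow complex weights in both definitions, which only strengthens the theorem.

**Definition 1.** *A finitely supported measure $\hat\nu$ on $\mathbb R^D$ is $\sigma$-admissible for a measurement $y$ if $\|\mathcal F\hat\nu-y\|_\infty<\sigma$.*

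**Definition 2.** *The computational resolution limit $\mathcal R_{D,K}(\sigma)$ is the infimum of the numbers $\rho\ge0$ with the following property. Whenever $\nu'$ has $K$ atoms in $B$, at mutual distances at least $\rho$ and with weights of modulus at least $w_{\min}$, and $\|y-\mathcal F\nu'\|_\infty<\sigma$, every $\sigma$-admissible measure for $y$ has at least $K$ atoms.*

The deterministic input to the proof is that an isolated atom cannot be cancelled by a few others.

**Proposition 2.** *Let $m\ge1$ be an integer and let $r>0$. Let $\gamma$ be a complex measure supported on a point $\mu$ and at most $m$ further points, each at distance at least $r$ from $\mu$. Then*

$$\|\mathcal F\gamma\|_\infty\ge|\gamma(\{\mu\})|\,\Big|\sin\frac{fr}{m}\Big|^{m}.$$

**Theorem 1** ([LGMM], Theorem 1)**.** *Suppose that the means in (1) lie in $B$, and set*

$$C_{K,D}=4(K+2)\,e^D\,(5K-5)^{4K-4},\qquad \sigma_*=\frac{w_{\min}}2\Big(\frac{f\Delta}{5K-5}\Big)^{2K-2}.$$

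*Let $\delta\in(0,1)$ and*

$$n\ge C_{K,D}\log\Big(\frac4\delta\Big)\frac{e^{2f^2\sigma_{\max}(\Sigma)}}{w_{\min}^2(f\Delta)^{4K-4}}. \tag{3}$$

*Then $\|\epsilon_n\|_\infty<\sigma_*$ with probability at least $1-\delta$, and $\Delta\ge\mathcal R_{D,K}(\sigma)$ for every $0<\sigma\le\sigma_*$. Thus, with probability at least $1-\delta$, the inequality $\Delta\ge\mathcal R_{D,K}$ holds at the noise level of the measurement (2).*

**Remark 1.** On this event $\nu$ is itself $\sigma_*$-admissible for $y_n$. Hence $K$ is exactly the least number of atoms of a $\sigma_*$-admissible measure.

**Remark 2.** One more sine factor gives the exponent $4K-2$ for locating the means, which is Theorem 5 of [LGMM]. See Theorem 2 in Appendix A.2.

**Remark 3.** Condition (3) is the one printed in [LGMM]. For any $\eta>0$, its factor $e^{2f^2\lambda}$ can be replaced by $e^{(1+\eta)f^2\lambda}$ if $e^D$ is replaced by $e^{D/\eta}$. A bound at a single frequency would suggest taking $\eta=0$ with a suitable constant, but this fails for $D\ge2$. See Appendix C.

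## 3 Conclusions and Discussions

The proof explains the exponent $4K-4$ by counting. Isolating one mean requires cancelling $K-1$ true atoms and $K-1$ competing atoms. Each costs a factor of order $f\Delta$, and the $n^{-1/2}$ decay of the noise doubles the exponent.

The deterministic part of Appendix A.2 applies to any separation attainable in $B$, so it also gives

$$\mathcal R_{D,K}(\sigma)\le\frac{5(K-1)}{f}\Big(\frac{2\sigma}{w_{\min}}\Big)^{\frac1{2K-2}}.$$

This constant is linear in $K$ and independent of $D$. The constant of Liu & Zhang (2021a) is at least quadratic in $K$ once the means span two dimensions. In one dimension theirs is independent of $K$, and hence better for large $K$.

We have not optimized the factor $e^D$, which comes only from the uniform noise bound. Like the original, Theorem 1 is a sufficient condition for the measurements to determine the order. It does not analyze a particular algorithm.

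## References

[LGMM] *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach.* Manuscript.

L. Devroye (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics*, Kluwer.

É. Gassiat and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

W. Huang, K. Li and P. Liu (2026). Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.

S. Kunis and D. Nagel (2020). On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. *Linear Algebra Appl.* 604. arXiv:1907.07119.

W. Li (2024). Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.

W. Li and W. Liao (2021). Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.* 51.

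P. Liu and H. Ammari (2022). A mathematical theory of super-resolution and two-point resolution. arXiv:2211.15208.

P. Liu and H. Zhang (2021a). Mathematical theory of computational resolution limit in multi-dimensions. arXiv:2103.11632.

P. Liu and H. Zhang (2021b). A theory of computational resolution limit for line spectral estimation. *IEEE Trans. Inform. Theory* 67.

X. Liu and H. Zhang (2024). Model selection and parameter estimation of one-dimensional Gaussian mixture models. arXiv:2404.12613.

X. Liu and H. Zhang (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

C. McDiarmid (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press.

R. de Prony (1795). Essai expérimental et analytique. *J. École Polytechnique* 1.

Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

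## A Details on Sampling Complexity

### A.1 Proof of Proposition 2

*Proof.* Let $z_1,\dots,z_p$, with $p\le m$, be the further points. Put $\theta=fr/m$ and

$$s_l=\theta\,\frac{\mu-z_l}{\|\mu-z_l\|^2},\qquad P(x)=\prod_{l=1}^p\sin\langle x-z_l,s_l\rangle .$$

Then $P(z_l)=0$, $P(\mu)=\sin^p\theta$, and $\|s_l\|\le\theta/r=f/m$.

Expand each sine as $(e^{\iota a}-e^{-\iota a})/(2\iota)$. This writes $P$ as the average of $2^p$ functions $c\,e^{\iota\langle x,t\rangle}$ with $|c|=1$ and $t=\pm s_1\pm\dots\pm s_p$. Every such $t$ satisfies $\|t\|\le f$. Therefore

$$\|\mathcal F\gamma\|_\infty\ge\Big|\int P\,d\gamma\Big|=|\gamma(\{\mu\})|\,|\sin\theta|^p\ge|\gamma(\{\mu\})|\,|\sin\theta|^m. \qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* Substituting (3) into Proposition 1 gives $\|\epsilon_n\|_\infty<\sigma_*$ with probability at least $1-\delta$.

It remains to show that $\rho=\Delta$ has the property in Definition 2 when $\sigma\le\sigma_*$. Take $\nu'$ and $y$ as in that definition, and suppose that a $\sigma$-admissible measure $\hat\nu$ has fewer than $K$ atoms. By the triangle inequality, $\gamma=\nu'-\hat\nu$ satisfies $\|\mathcal F\gamma\|_\infty<2\sigma_*$.

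The $K$ open balls of radius $\Delta/2$ around the atoms of $\nu'$ are disjoint. One of them, with center $\mu$, therefore contains no atom of $\hat\nu$. So $|\gamma(\{\mu\})|\ge w_{\min}$, and Proposition 2 applies with $r=\Delta/2$ and $m=2K-2$.

Since the means lie in $B$, we have $f\Delta/(4K-4)\le\pi/4$. On $[0,\pi/4]$ we have $\sin\theta\ge\theta-\theta^3/6\ge\frac45\theta$. Hence

$$\|\mathcal F\gamma\|_\infty\ge w_{\min}\sin^{2K-2}\Big(\frac{f\Delta}{4K-4}\Big)\ge w_{\min}\Big(\frac{f\Delta}{5K-5}\Big)^{2K-2}=2\sigma_*,$$

a contradiction. $\square$

The companion result for the means follows in the same way.

**Theorem 2.** *Suppose that the means lie in $B$, and set $\tilde\sigma=\frac{w_{\min}}2\big(\frac{f\Delta}{5K}\big)^{2K-1}$. If*

$$n\ge4(K+2)\,e^D(5K)^{4K-2}\log\Big(\frac4\delta\Big)\frac{e^{2f^2\lambda}}{w_{\min}^2(f\Delta)^{4K-2}},$$

*then $\|\epsilon_n\|_\infty<\tilde\sigma$ with probability at least $1-\delta$. Moreover, let $\nu'$ and $y$ be as in Definition 2, with $\rho=\Delta$ and $\sigma\le\tilde\sigma$. Then every $\sigma$-admissible measure with $K$ atoms has exactly one atom at distance less than $\Delta/2$ from each atom of $\nu'$.*

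*Proof.* The noise bound is Proposition 1. If an admissible $\hat\nu$ with $K$ atoms missed one of the $K$ balls above, Proposition 2 with $m=2K-1$ would give

$$2\tilde\sigma>\|\mathcal F(\nu'-\hat\nu)\|_\infty\ge w_{\min}\sin^{2K-1}\Big(\frac{f\Delta}{4K-2}\Big)\ge2\tilde\sigma .$$

So each of these disjoint balls contains an atom of $\hat\nu$, and hence exactly one. $\square$

## B Proof of Proposition 1

We use the inequality of McDiarmid (1989): if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $\mathbb P(Z>\mathbb EZ+a)\le e^{-2a^2/(nc^2)}$ for all $a>0$.

*Proof.* Put $h=D/f^2$ and $\kappa(x)=g(x;hI)$, and define

$$u(x)=\frac1n\sum_{j=1}^n\kappa(x-x_j)-\mathbb E\,\kappa(x-x_1),\qquad Z=\int|u(x)|\,dx .$$

Then $\mathcal Fu(t)=e^{-h\|t\|^2/2}(\psi_n(t)-\phi(t))$, so $\epsilon_n(t)=e^{t^{\mathrm T}(\Sigma+hI)t/2}\,\mathcal Fu(t)$. Since $|\mathcal Fu|\le Z$,

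$$\|\epsilon_n\|_\infty^2\le e^{D+f^2\lambda}Z^2. \tag{4}$$

We next bound $\mathbb EZ$. Independence and the identity $\kappa^2=(4\pi h)^{-D/2}g(\,\cdot\,;\frac h2I)$ give

$$n\,\mathbb E\,u(x)^2\le\mathbb E\,\kappa(x-x_1)^2=(4\pi h)^{-D/2}\sum_{i=1}^Kw_i\,g\big(x-\mu_i;\Sigma+\tfrac h2I\big).$$

Use $\mathbb E|u|\le(\mathbb Eu^2)^{1/2}$, bound the square root of the sum by the sum of the square roots, and integrate in $x$. As $\int g(x;S)^{1/2}dx=\det(8\pi S)^{1/4}$, we obtain

$$\sqrt n\,\mathbb EZ\le\sum_{i=1}^K\sqrt{w_i}\,\det\Big(I+\frac{2\Sigma}h\Big)^{1/4}\le\sqrt K\,e^{D\lambda/(2h)}=\sqrt K\,e^{f^2\lambda/2}. \tag{5}$$

Because $\kappa$ is a probability density, changing one sample changes $Z$ by at most $2/n$. By McDiarmid's inequality and then Cauchy–Schwarz, with probability at least $1-\delta$,

$$nZ^2\le e^{f^2\lambda}\Big(\sqrt K+\sqrt{2\log\tfrac1\delta}\Big)^2\le e^{f^2\lambda}(K+2)\Big(1+\log\frac1\delta\Big).$$

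Combining this with (4) and $1<\log4$ proves the claim. $\square$

## C Complements to Remark 3

This appendix is not used in the proofs above. For the first claim of Remark 3, take $h=D/(\eta f^2)$ in Appendix B. The factor in (4) becomes $e^{D/\eta+f^2\lambda}$, and the right side of (5) becomes $\sqrt K\,e^{\eta f^2\lambda/2}$.

For the second claim, fix $D\ge2$, $\nu$, $f$ and any $C>0$. Take $\Sigma=\lambda I$ and $n=\lceil Ce^{f^2\lambda}\rceil$, and let $\lambda\to\infty$. Choose $t_1,\dots,t_M$ of norm $f$ with $t_a\ne\pm t_b$ for $a\ne b$.

Since $\phi(t)\to0$ for every $t\ne0$, the covariance matrix of the $2M$ bounded variables $\cos\langle x_1,t_a\rangle$ and $\sin\langle x_1,t_a\rangle$ tends to $\frac12I$. By the Lindeberg central limit theorem, $\epsilon_n(t_1),\dots,\epsilon_n(t_M)$ converge jointly in law to independent complex Gaussians of variance $1/C$. As $M$ is arbitrary, $\|\epsilon_n\|_\infty\to\infty$ in probability. Thus no constant $C_{K,D}$ makes Theorem 1 true with $e^{f^2\lambda}$ in place of $e^{2f^2\lambda}$.
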